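# Optimal Number of Explored Actions in Finite Stochastic Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite stochastic partial monitoring, the best distribution-dependent regret is $C^*\log T$, where $C^*$ is the value of a semi-infinite program that divides exploration among the actions. A game with $M$ outcomes can have any number of actions. In this paper, we ask how many of them a learner has to explore. We show that the worst-case answer is exactly $2^M-M-1$ for the optimal constant, and exactly $2^{M-1}-1$ if any fixed factor of at least $M$ may be lost. We then define a condition number $\chi$ and show that $O(M^2\epsilon^{-2}(\log\chi+\log^2(M/\epsilon)))$ actions suffice for the constant $(1+\epsilon)C^*$. A lower bound matches this up to an absolute constant over a wide range of parameters. All the lower bounds hold in easy games. Finally, we give an algorithm that attains the sparse constants, up to an arbitrarily small loss, without knowing the opponent.

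## 1 Introduction

In partial monitoring, a learner repeatedly chooses an action against a hidden outcome. The pair determines a loss, which is not shown, and a symbol, which is. We consider the stochastic setting, where the outcomes are drawn independently from an unknown distribution.

Komiyama, Honda and Nakagawa [1] determined the optimal regret in this setting under regularity conditions. An optimal learner plays each suboptimal action $i$ about $r_i\log T$ times, where $r$ solves a linear semi-infinite program. Their examples have at most five actions. The model also allows far more actions than outcomes, as when a seller chooses an assortment of products for a customer of one of $M$ types.

This raises the question of how many coordinates of $r$ must be nonzero. The unknown distribution has only $M-1$ parameters, so experimental design suggests about $M^2/2$ actions for exact optimality and $O(M)$ for approximate optimality. We show that both guesses are wrong and find the correct numbers.

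### 1.1 Related work

Logarithmic lower bounds go back to Lai and Robbins [2] and Graves and Lai [3]. Bartók et al. [4] divided finite games into trivial, easy, hard and hopeless ones. Since [1], asymptotically optimal algorithms have been found for much larger classes of models [5, 6, 7]. Karajgikar et al. [8] recently characterized the games in which greedy play, with no exploration, has bounded regret. To our knowledge, the number of actions that optimal exploration needs in partial monitoring has not been studied.

**Sparse exploration:** the closest results concern combinatorial semi-bandits, where the number of explored solutions need not exceed the number of ground elements [9, 10]. In Gaussian linear models of dimension $d$, the constraints depend only on a $d\times d$ information matrix [11]. There, Carathéodory's theorem gives an optimal solution with at most $d(d+1)/2$ actions. Spectral sparsification [12, 13] gives a $(1+\epsilon)$-optimal one with $O(d/\epsilon^2)$ actions, whatever the conditioning.

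**Sparsification:** sums of Huber-type losses have sparsifiers of nearly linear size [14]. The KL divergence differs from these losses in having a logarithmic singularity. The same singularity appears in Poisson regression, for which Lie and Munteanu [15] proved impossibility results and built coresets by shifting the domain. Our upper bound uses such a shift, together with sensitivity sampling [16] and a version of Lewis weights [14, 17]. Our lower bounds draw on the facts that conjunctions resist sparsification [18] and that cut sparsifiers on $n$ vertices can need order $n/\epsilon^2$ edges [19].

**Contribution:** first, we find the exact worst-case number of explored actions, both for the optimal constant and for a bounded multiple of it. Second, we show that the worst-case number for the constant $(1+\epsilon)C^*$ is $\Theta(M^2\epsilon^{-2}\log\chi)$, in the range stated in Corollary 7. Thus the linear bound of the Gaussian case fails even when $\chi$ is polynomial in $M$. Third, we give an algorithm that turns these statements about the program into statements about regret.

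## 2 Problem Setup

We use the model of [1]. There are $N$ actions, $M\ge2$ outcomes and $A$ symbols. The loss matrix $L=(l_{i,m})$ and the feedback matrix $H=(h_{i,m})$ are known. Outcomes are i.i.d. from an unknown $p$ in the simplex $\mathcal P_M$. Write $L_i$ for the $i$-th row of $L$, and define the signal matrix by $(S_i)_{a,m}=\mathbb 1[h_{i,m}=a]$. The cell $\mathcal C_i$ is the set of $q\in\mathcal P_M$ at which action $i$ has the smallest expected loss.

All games are *globally observable*: every $L_i-L_j$ lies in the span of the rows of the signal matrices. A nontrivial game is *easy* if it is locally observable [4]. A sufficient condition is that, whenever two full-dimensional cells share a facet, the loss difference lies in the row span of the signal matrix of one of the two actions.

An *instance* is a game together with a $p$ that has a unique optimal action, which we call action 1. Let $\Delta_i=(L_i-L_1)^\top p$, and let $N_i(T)$ be the number of plays of $i$ in $T$ rounds. Then $\mathrm{Regret}(T)=\sum_i\Delta_iN_i(T)$. An algorithm is *strongly consistent* if its expected regret is $o(T^a)$ for every $a>0$ and every distribution in $\mathcal P_M$.

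The symbols of action $i$ divide $[M]$ into a partition $\pi_i$, whose members we call *blocks*. Writing $q(B)=\sum_{m\in B}q_m$, we have
$$
D_i(q):=D(S_ip\Vert S_iq)=\sum_{B\in\pi_i}f_B(q),\qquad f_B(q)=p(B)\log\frac{p(B)}{q(B)}+q(B)-p(B)\ge0 .
$$
Let $\mathcal S=\{q\in\mathcal P_M:S_1q=S_1p\}$ and $\mathcal Q=\mathcal S\setminus\mathcal C_1$. We assume $\mathcal Q\ne\emptyset$, since otherwise the program below has no constraints. An *allocation* is a nonnegative vector $r=(r_i)_{i\ne1}$. Put
$$
F_r(q)=\sum_{i\neq 1}r_iD_i(q),\qquad \mathrm{cost}(r)=\sum_{i\neq1}r_i\Delta_i ,
$$
with $0\cdot\infty=0$. The allocation is *feasible* if $F_r\ge1$ on $\mathcal Q$. Let $C^*$ be the least cost of a feasible allocation, and let $C_k\in(0,\infty]$ be the least cost of one with at most $k$ nonzero entries. Our object is the *width*
$$
W(\rho)=\min\{k:C_k\le\rho\,C^*\},\qquad\rho\ge1 .
$$

The function $F_r$ is convex, nonnegative and zero at $p$, so it is nondecreasing along segments that start at $p$. Since $\mathcal Q$ is open in $\mathcal S$, feasibility needs to be checked only at points whose support contains that of $p$. All $D_i$ are finite at such points. Hence the feasible set is closed, finite minima are attained, and $C^*>0$. Global observability and Pinsker's inequality give $C^*<\infty$.

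The most that action $j$ can gain over action 1 within $\mathcal S$ is
$$
\Gamma_j=\max_{q\in\mathcal S}(L_1-L_j)^\top q=\sum_{B\in\pi_1}p(B)\max_{m\in B}(l_{1,m}-l_{j,m}).
$$
An instance is *regular* if $\Gamma_j\ne0$ whenever $L_j-L_1$ has a negative entry. For each game, this excludes only finitely many hyperplanes of $p$. In a regular instance, every feasible $r$ satisfies
$$
F_r(q)\ge1\quad\text{for all }q\in\mathcal S\cap\mathrm{cl}(\mathcal P_M\setminus\mathcal C_1).\tag{1}
$$
Indeed, such a $q$ has $(L_j-L_1)^\top q\le0$ for some $j$ with $\Gamma_j>0$. Choose $q'\in\mathcal S$ with $(L_j-L_1)^\top q'<0$ and finite divergences. Then $1\le(1-\lambda)F_r(q)+\lambda F_r(q')$ for all $\lambda\in(0,1)$, which gives (1). Thus $C^*$ is the constant of [1] in every regular instance.

Finally, let $p_{\min}$ be the smallest positive entry of $p$, and let $\Delta_{\min}=\min_{i\ne1}\Delta_i$. The *condition number* of the instance is
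$$
\chi=\frac{1+\kappa}{p_{\min}}\Bigl(1+\frac{C^*}{\Delta_{\min}}\Bigr),\qquad\text{where }\ \kappa=\max_{j:\Gamma_j>0}\frac{\Delta_j}{\Gamma_j}.
$$

## 3 Lower Bound

We say that an algorithm *explores* a suboptimal action $i$ if $\mathbb E[N_i(T)]$ is not $o(\log T)$.

**Lemma 1.** *A strongly consistent algorithm that explores at most $k$ actions satisfies $\liminf_T\mathbb E[\mathrm{Regret}(T)]/\log T\ge C_k$.*

An algorithm with regret $\rho C^*\log T+o(\log T)$ must therefore explore at least $W(\rho)$ actions. This number can be exponential in $M$.

**Theorem 2.** *Let $M\ge2$.*

1. *Some regular instance has $W(1)\ge2^M-M-1$.*
2. *For every $\rho\ge1$, some regular instance has $W(\rho)\ge2^{M-1}-1$.*

The cause is the singularity of the divergence. Suppose that an alternative $q$ makes a set $Y$ of outcomes almost impossible. An action with a block inside $Y$ refutes $q$ much faster than any other action, and different sets $Y$ call for different actions. The next theorem measures this effect when the condition number is limited.

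**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. If $M\geq 2$, $C_0\log M\le b\le e^{c_0M}$ and $0<\epsilon\le c_0$, then some regular instance with $M$ outcomes and $\log\chi\le b$ has*
$$
W(1+\epsilon)\ \ge\ c_0\,M^2\,b\,\min\{M,\epsilon^{-2}\}.
$$

The games in both theorems can be chosen to be easy. Alternatively, they can be chosen with three symbols in Theorem 2(1) and two symbols in the other statements. The proofs are in Appendix A.

## 4 Sparse Exploration Algorithm

In this section, we describe an algorithm whose regret constant is close to $C_k$. It keeps the $\sqrt{\log T}$ forced exploration of [1] and, like [3, 6], exploits an action once a test has confirmed it.

A *plan* $\alpha$ for action $i$ consists of two things:

- a finite sequence of actions, with at most $k$ distinct actions other than $i$;
- a rational-valued score $z$ of the resulting symbols, with $\mathbb E_q[e^z]\le1$ for all $q\notin\mathcal C_i$.

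Let $R_\alpha(q)\ge0$ be the regret of the sequence under $q$. The *efficiency* of the plan is $e_\alpha(q)=\mathbb E_q[z]/(1+R_\alpha(q))$. For each $i$, list the countably many plans, starting with the one that plays $i$ once and scores zero. A plan is *available* at step $s$ if its position in the list, its length and $\max|z|$ are all at most $1+\log s$.

Let $\mathrm{grade}(x)=\lceil\log_{1+\epsilon}x\rceil$ for $x>0$, and $-\infty$ otherwise. Fix a set $\mathcal O$ of at most $M$ actions whose signal matrices have the same joint row span as those of all actions.

**Algorithm 1** (parameters $k$ and $\epsilon>0$). Start with $s=0$, $Z_i=0$ for all $i$, and an arbitrary leader $\hat\imath$. Repeat the following, where $t$ is the current round.

1. If $Z_{\hat\imath}\ge\log t+\sqrt{\log t}$ or $s\ge e^{\sqrt{\log t}}$, play $\hat\imath$ once.
2. Otherwise, increase $s$ by one and carry out step $s$:
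   - Bring the number of dedicated samples of each action in $\mathcal O$ up to $\lceil\sqrt s\rceil$.
   - Let $\hat p_s\in\mathcal P_M$ minimize, over $q$, the largest $\ell_1$ distance between $S_aq$ and the empirical distribution of the dedicated samples of $a\in\mathcal O$. Let $\hat\imath$ be the first action that is optimal for $\hat p_s$.
   - Run the first available plan for $\hat\imath$ that maximizes $\mathrm{grade}(e_\alpha(\hat p_s)-s^{-1/10})$. Add its score to $Z_{\hat\imath}$.

**Role of the grades:** a learner that alternates between several good sparse allocations explores the union of their supports. Rounding the efficiency makes the algorithm settle on one plan.

## 5 Theoretical Analysis

We first bound the width from above. Neither bound requires regularity, and neither depends on $N$.

**Theorem 4.** *Every instance has $W(1)\le2^M-M-1$ and $W(\min\{A,M\})\le2^{M-1}-1$.*

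**Theorem 5.** *There is an absolute constant $C_1$ such that, for every instance and every $\epsilon\in(0,1]$,*
$$
W(1+\epsilon)\ \le\ C_1\frac{M^2}{\epsilon^2}\Bigl(\log\chi+\log^2\frac M\epsilon\Bigr).
$$

These theorems are proved in Appendix B. The main step in Theorem 5 writes the singular part of $F_r$ as an integral over a family of at most $4^M$ set functions. This is why $\log\chi$ carries no further logarithmic factor.

The next theorem, proved in Appendix C, shows that Lemma 1 is sharp.

**Theorem 6.** *Algorithm 1 is strongly consistent. In every regular instance with $C_k<\infty$, it explores at most $k$ actions and*
$$
\mathbb E[\mathrm{Regret}(T)]\le(1+\epsilon)C_k\log T+o(\log T).
$$
*All but at most $k+M$ suboptimal actions are played $O(1)$ times in expectation.*

Theorems 2–5 together give the following answer to our question.

**Corollary 7.** *Among instances with $M$ outcomes:*

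1. *The largest value of $W(1)$ is $2^M-M-1$.*
2. *For every $\rho\ge M$, the largest value of $W(\rho)$ is $2^{M-1}-1$.*
3. *Let $M$ be sufficiently large, $\log^2M\le b\le e^{c_0M}$ and $M^{-1/2}\le\epsilon\le c_0$. The largest value of $W(1+\epsilon)$ subject to $\log\chi\le b$ is $\Theta(M^2b/\epsilon^2)$, with absolute constants.*

**Size of the condition number:** suppose that the losses are integers in $[0,2^\ell]$ and that the entries of $p$ are multiples of $2^{-\ell}$. Then $p_{\min}$, $\Delta_{\min}$ and all positive $\Gamma_j$ are at least $2^{-\ell}$. Choose a basis among the block indicators. By Cramer's rule, each $L_j-L_1$ has coefficients of size at most $M!\,2^\ell$ in this basis. So every $q\in\mathcal Q$ differs from $p$ by at least $4^{-\ell}/(M\cdot M!)$ on some basis block. Pinsker's inequality now bounds $C^*$ and gives $\log\chi=O(\ell+M\log M)$. For fixed $\epsilon$, the width is therefore polynomial in $M$ and $\ell$, however many actions there are.

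**Limitations:** we do not determine the order of $W(1+\epsilon)$ outside the range of Corollary 7. Theorem 6 is asymptotic, and we make no claim that Algorithm 1 is computationally efficient.

## A Proof: Lower Bound

*Proof of Lemma 1.* Lemma 1 of [1] states that a strongly consistent algorithm satisfies $\sum_i\mathbb E[N_i(T)]D_i(q)\ge(1-o(1))\log T$ for each $q\notin\mathcal C_1$. Suppose that the lower limit of the normalized regret is finite. Take a sequence of horizons that attains it and along which $\mathbb E[N_i(T)]/\log T\to r_i$ for all $i\ne1$. Then $r$ has at most $k$ nonzero entries. Since $D_1=0$ on $\mathcal Q$, we get $F_r(q)\ge1$ at every $q\in\mathcal Q$ with finite divergences. So $r$ is feasible, and the lower limit is $\mathrm{cost}(r)\ge C_k$. ∎

### A.1 Games with prescribed constraints

The next lemma builds a game from finitely many points on a level set. We write $\mathrm{avg}$ for a uniform average.

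**Lemma 8.** *Let $\rho\ge1$, let $p$ have full support, and let $\pi_i$ $(i\in\mathcal I)$ be partitions with weights $r^0_i>0$. Let $q_\omega$ $(\omega\in\Omega)$ be finitely many distributions, with all entries at least $q_{\min}>0$, such that*
$$
F_{r^0}(q_\omega)=1\ \text{ for all }\omega,\qquad \delta_i:=\mathrm{avg}_\omega D_i(q_\omega)>0\ \text{ for all }i .
$$
*Then there is a regular instance with*
$$
\chi\le p_{\min}^{-1}\,(1+q_{\min}^{-1})\,(2+\max_i\delta_i^{-1}),
$$
*and a vector $r\in[0,\infty)^{\mathcal I}$ with at most $W(\rho)$ nonzero entries, such that*
$$
F_r(q_\omega)\ge1\ \text{ for all }\omega,\qquad\mathrm{avg}_\omega F_r(q_\omega)\le\rho.\tag{2}
$$
*The game can be chosen either to be easy or to have $\max_i|\pi_i|$ symbols.*

*Proof.* Put $\Lambda=2\rho\log(e/q_{\min})$ and
$$
g_\omega=\sum_ir_i^0\sum_{B\in\pi_i}\frac{p(B)}{q_\omega(B)}\mathbf 1_B .
$$
The game has three kinds of actions.

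- Action 1 has zero loss and constant feedback.
- The *probe* $i\in\mathcal I$ has constant loss $\delta_i$ and partition $\pi_i$.
- The *rival* $\omega\in\Omega$ has loss vector $L_\omega=\Lambda(g_\omega-(g_\omega^\top q_\omega)\mathbf 1)$ and arbitrary feedback.

Every loss vector is a combination of block indicators, so the game is globally observable. If the rivals have constant feedback, there are $\max_i|\pi_i|$ symbols. If they reveal the outcome, the game is easy: the probes are never optimal, so every neighboring pair contains a rival.

The gradient of $F_{r^0}$ at $q_\omega$ along the simplex is $-g_\omega$. By convexity,
$$
F_{r^0}(q)\ge1-L_\omega^\top q/\Lambda\qquad(q\in\mathcal P_M).
$$
Taking $q=p$ gives $\Delta_\omega\ge\Lambda\ge1$, so action 1 is the unique optimal action. The same inequality shows that $r^0$ is feasible. Its cost is $\mathrm{avg}_\omega F_{r^0}(q_\omega)=1$, so $C^*\le1$.

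Since $L_\omega^\top q_\omega=0$, we have
$$
\Gamma_\omega=-\min_m l_{\omega,m}\ge q_{\min}\max_ml_{\omega,m}\ge q_{\min}\Delta_\omega>0 .
$$
This proves regularity and the bound on $\chi$. It also shows that (1) applies at each $q_\omega$.

Now take a feasible allocation with $W(\rho)$ nonzero entries and cost at most $\rho C^*\le\rho$. Suppose that it spends $x$ on rivals and $y$ on probes. Every action has divergence at most $\log(1/q_{\min})$ at $q_\omega$, so the rivals contribute at most $x/(2\rho)\le1/2$ to each of these constraints. Let $r$ be the probe part divided by $1-x/(2\rho)$. Then $F_r(q_\omega)\ge1$ for all $\omega$, and
$$
\mathrm{avg}_\omega F_r(q_\omega)=\frac{y}{1-x/(2\rho)}\le x+y\le\rho .\qquad∎
$$

### A.2 Exponential width

Let $\mathcal B$ be the family of nonempty proper subsets of $[M]$. The *incidence vector* of a partition, in $\mathbb R^{\mathcal B}$, indicates which of these sets are its blocks.

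**Lemma 9.** *The incidence vectors span a space of dimension $2^M-M-1$. Partitions with two or three blocks already span this space.*

*Proof.* Let $g\in\mathbb R^{\mathcal B}$ be orthogonal to all partitions with two or three blocks, and set $g(\emptyset)=g([M])=0$. Then $g(B^c)=-g(B)$. For disjoint $B$ and $B'$ we get
$$
g(B)+g(B')=-g((B\cup B')^c)=g(B\cup B').
$$
So $g$ is a signed measure of total mass zero. Conversely, every such measure is orthogonal to all partitions. Both spans therefore have dimension $(2^M-2)-(M-1)$. ∎

*Proof of Theorem 2.* Let $p$ be uniform. For $Y\in\mathcal B$, let $q_{Y,\eta}=\eta p+(1-\eta)p(\cdot\mid Y^c)$. As $\eta\to0$,
$$
D_i(q_{Y,\eta})=G_i(Y)\log(1/\eta)+O(1),\qquad G_i(Y)=\sum_{B\in\pi_i,\ B\subseteq Y}p(B).
$$
Suppose that $\Omega\subseteq\mathcal B$ and weights $w_i>0$ satisfy $\sum_iw_iG_i(Y)>0$ for all $Y\in\Omega$. Set $r^0=w/\ell$. By continuity, each $Y\in\Omega$ has an $\eta$ for which $q_Y:=q_{Y,\eta}$ satisfies $F_{r^0}(q_Y)=1$. As $\ell\to\infty$ these values of $\eta$ tend to zero, and
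$$
P_{Y,i}:=r_i^0D_i(q_Y)\ \longrightarrow\ \frac{w_iG_i(Y)}{\sum_jw_jG_j(Y)}.\tag{3}
$$
We have $P\mathbf 1=\mathbf 1$. With $x_i=r_i/r_i^0$, condition (2) says that $Px\ge\mathbf 1$ and that the entries of $Px$ have average at most $\rho$. By Lemma 8, it suffices to choose the partitions so that this forces every $x_i$ to be positive.

**Part 1.** Use Lemma 9 to choose a basis of $2^M-M-1$ partitions with at most three blocks. Take $w=\mathbf 1$, $\Omega=\mathcal B$ and $\rho=1$. Every $Y\in\mathcal B$ is a block of some basis partition, because the span contains the incidence vector of $\{Y,Y^c\}$. So the denominators in (3) are positive.

The map from an incidence vector to $(G_i(Y))_Y$ is triangular with respect to inclusion and has a positive diagonal. The limit in (3) therefore has independent columns, and so does $P$ for large $\ell$. Since $\rho=1$, condition (2) gives $Px=\mathbf 1=P\mathbf 1$. Hence $x=\mathbf 1$.

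**Part 2.** Let both $\mathcal I$ and $\Omega$ consist of the nonempty subsets of $[M-1]$. Give probe $B$ the partition $\{B,B^c\}$ and the weight $K^{|B|}$. Then $G_B(Y)=p(B)\mathbb 1[B\subseteq Y]$, and the limit in (3) tends to the identity matrix as $K\to\infty$. For any $\delta>0$ we can thus make $P$ entrywise $\delta$-close to the identity.

If $x_Y=0$ for some $Y$, then $1\le(Px)_Y\le\delta\sum_Bx_B$. The average entry of $Px$ is then at least $(1-\delta)/(\delta|\Omega|)$, which exceeds $\rho$ for small $\delta$. ∎

### A.3 Width under a bound on the condition number

*Proof of Theorem 3.* All implied constants are absolute. We choose $c_0$ small and then $C_0$ large, which forces $M$ to be large. Since $W$ is nonincreasing, we may assume $\epsilon\ge M^{-1/2}$.

Let $n=2\lfloor M/8\rfloor$. We use $4n$ outcomes. To reach exactly $M$, split one outcome into at most eight identical copies; this changes only $p_{\min}$, by a factor of at most eight. Put
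$$
\beta=b/5,\qquad\theta=e^{-\beta},\qquad\eta=e^{-2\beta}.
$$

**First step (the construction).** Let $\mathcal G$ be a vector space over $\mathbb F_2$ of size $G\in(n\beta/2,n\beta]$. There is a group homomorphism $g\mapsto w_g\in\{\pm1\}^n$ whose averages $\gamma_g=\frac1n\sum_lw_g(l)$ satisfy
$$
\max_{g\ne0}|\gamma_g|\le\tfrac12,\qquad\sum_{g\ne0}\gamma_g^2\le2\beta .
$$
Indeed, under a uniformly random homomorphism each $w_g$ with $g\ne0$ is uniform. The first condition fails with probability at most $2Ge^{-n/8}<1/2$ by Hoeffding's inequality. The second fails with probability at most $1/2$ by Markov's inequality.

The outcomes are $U=[n]\times\{\pm1\}$ and two further sets $V,V'$ of size $n$. Let $p$ give mass $(1-\theta)/(2n)$ to each point of $U$, and $\theta/(2n)$ to each other point. For $(g',u,v)\in\mathcal G\times V\times V'$, a probe reports whether the outcome lies in
$$
B=\{(l,w_{g'}(l)):l\in[n]\}\cup\{u,v\}.
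$$

Call a sign vector *balanced* if its entries sum to zero. Let $\Omega$ consist of the triples $\omega=(g,\xi,\zeta)$ with $g\in\mathcal G$ and balanced $\xi\in\{\pm1\}^V$, $\zeta\in\{\pm1\}^{V'}$. Define
$$
(q_\omega)_m=p_m\bigl(1-(1-\eta)\sigma_m\bigr),
$$
where $\sigma_{(l,s)}=s\,w_g(l)$ on $U$, $\sigma=\xi$ on $V$, and $\sigma=\zeta$ on $V'$. This is a distribution with $q_\omega\ge\eta p$, and
$$
p(B)=\frac{1-\theta}2+\frac\theta n,\qquad q_\omega(B)=p(B)-(1-\eta)\Bigl(\frac{1-\theta}2\gamma_{g+g'}+\frac\theta{2n}(\xi_u+\zeta_v)\Bigr).
$$

**Second step (the divergences).** If $g'\ne g$, the divergence of the probe at $q_\omega$ is
$$
-\tfrac12\log(1-\gamma_{g+g'}^2)+O(\theta),
$$
and the first term is at most $\gamma_{g+g'}^2$.

If $g'=g$, then $q_\omega(B)=\eta p(B)+(1-\eta)\theta(2-\xi_u-\zeta_v)/(2n)$. The divergence is $\beta+O(1)$ when $\xi_u=\zeta_v=1$, and $\beta/2+O(\log n)$ otherwise. As a symmetric function of two signs, it equals
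$$
a_0+a_1(\xi_u+\zeta_v)+a_2\,\xi_u\zeta_v ,
$$
where $a_0=5\beta/8+O(\log n)$ and $a_1,a_2=\beta/8+O(\log n)$. For large $C_0$ we get $\beta/2\le a_0\le\beta$ and $a_1,a_2\ge\beta/10$.

The divergence depends only on the triple $(g+g',\xi_u,\zeta_v)$. This triple is uniformly distributed both when we average over $\omega$ and when we average over probes. So all $\delta_i$ have a common value $\delta$, and a constant vector $r^0$ satisfies the hypothesis of Lemma 8. The estimates above give
$$
\frac1{2n}\le\frac{\beta}{2G}\le\delta\le\frac{4\beta}G .
$$
Apply Lemma 8 with $\rho=1+\epsilon$. The resulting instance has $\log\chi\le4\beta+O(\log n)\le b$. Let $r$ satisfy (2) with at most $k=W(1+\epsilon)$ nonzero entries.

**Third step (selecting one $g$).** Arrange the weights of the probes $(g,\cdot,\cdot)$ in an $n\times n$ matrix $R^g$. Let $m_g$ be its total and $k_g$ its number of nonzero entries. By (2), $1\le\delta\sum_gm_g\le2$. Hence $\sum_gm_g\le4n$ and $\mathrm{avg}_g\,m_g\ge1/(4\beta)$.

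Let $\bar F_g\ge1$ be the average of $F_r(q_{g,\xi,\zeta})$ over $\xi$ and $\zeta$. By the second step,
$$
F_r(q_{g,\xi,\zeta})=\bar F_g+a_1(\xi^\top R^g\mathbf 1+\mathbf 1^\top R^g\zeta)+a_2\,\xi^\top R^g\zeta+O(n\theta),
$$
and the error is at most $\epsilon$ in absolute value. Put $e_g=\bar F_g-1+\epsilon$, so that $\mathrm{avg}_g\,e_g\le2\epsilon$.

By (2), the three terms involving $R^g$ have sum at least $-e_g$ for all balanced $\xi,\zeta$. Averaging two of the four inequalities for $(\pm\xi,\pm\zeta)$ isolates any one term with either sign. Therefore
$$
|\xi^\top R^g\mathbf 1|,\ \ |\mathbf 1^\top R^g\zeta|,\ \ |\xi^\top R^g\zeta|\ \le\ \tau_g:=10e_g/\beta.\tag{4}
$$
Also $a_0m_g\le\bar F_g$, so $m_g\le2(1+e_g)/\beta$.

Call $g$ *good* if $e_g\le200\epsilon$ and $k_g\le100k/G$. At most a fraction $0.02$ of the indices are not good. They contribute at most $2(0.02+2\epsilon)/\beta\le1/(8\beta)$ to $\mathrm{avg}_g\,m_g$. Hence some good $g$ has $m_g\ge1/(8\beta)$. For this $g$,
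$$
\tau_g\le16000\,\epsilon\,m_g\le m_g/2 .
$$

**Last step (counting entries).** For a vector $x$, let $\tilde x$ be $x$ with its mean subtracted from each entry. Since $n$ is even, the zero-sum vectors in $[-1,1]^n$ form the convex hull of the balanced sign vectors. For arbitrary sign vectors $x$ and $y$, both $\tilde x/2$ and $\tilde y/2$ lie in this hull. So (4) gives
$$
|\tilde x^\top R^gy|\le|\tilde x^\top R^g\tilde y|+|\tilde x^\top R^g\mathbf 1|\le6\tau_g .
$$
Let $R_v$ denote the columns of $R^g$. Maximizing over $y$ gives $\sum_v|x^\top\tilde R_v|\le6\tau_g$. Now average over uniform $x$. Khintchine's inequality $\mathbb E|x^\top a|\ge\|a\|_2/\sqrt2$ yields
$$
\sum_v\|\tilde R_v\|_2\le6\sqrt2\,\tau_g=O(\epsilon m_g).\tag{5}
$$

Suppose that $k_g\le n^2/4$. Each of the $n/2$ sparsest columns has at most $2k_g/n$ nonzero entries. For such a column, the Cauchy–Schwarz inequality gives
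$$
\|\tilde R_v\|_2^2=\|R_v\|_2^2-\frac{\|R_v\|_1^2}{n}\ge\Bigl(\frac n{2k_g}-\frac1n\Bigr)\|R_v\|_1^2\ge\frac{n}{4k_g}\|R_v\|_1^2 .
$$
By the middle bound in (4), these columns have total weight at least $(m_g-\tau_g)/2\ge m_g/4$. Then (5) gives $k_g=\Omega(n/\epsilon^2)$.

In all cases, $k_g=\Omega(n\min\{n,\epsilon^{-2}\})$. Since $k\ge Gk_g/100$ and $G>n\beta/2$, the theorem follows. ∎

## B Proof: Upper Bound on the Width

*Proof of Theorem 4.* Let $v_i$ be the incidence vector of $\pi_i$. Since $f_{[M]}=0$, the function $F_r$ depends on $r$ only through $\sum_ir_iv_i$.

Take an optimal $r$ with the smallest support. Suppose that $\sum_i\lambda_iv_i=0$ for some nonzero $\lambda$ supported there. Then $r\pm t\lambda$ is feasible for small $t$, so $\sum_i\lambda_i\Delta_i=0$. Moving along $\lambda$ until an entry vanishes gives an optimal allocation with a smaller support, a contradiction. The $v_i$ in the support are thus independent, and Lemma 9 gives the first claim.

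For the second claim, consider each pair $\{B,B^c\}\subseteq\mathcal B$ of which one member is a block of a suboptimal action. Let $i(B)=i(B^c)$ be such an action with the smallest gap. This selects at most $2^{M-1}-1$ actions. By the data processing inequality,
$$
f_B\le f_B+f_{B^c}\le D_{i(B)} .
$$
In an optimal allocation, replace each unit of action $i$ by one unit of $i(B)$ for every $B\in\pi_i\cap\mathcal B$. The result is feasible, and its cost is larger by a factor of at most $\min\{A,M\}$. ∎

Theorem 5 follows from the next lemma, which we prove afterwards.

**Lemma 10.** *There is an absolute constant $C$ with the following property. Let $r\ne0$ be an allocation, $\beta\ge1$ and $0<\epsilon\le1$. Put*
$$
\mathcal K=\{q\in\mathcal P_M:\ F_r(q)\le1,\ \ q_m\ge e^{-\beta}\text{ whenever }p_m>0\}.
$$
*If $k\ge CM^2\epsilon^{-2}(\beta+\log^2(M/\epsilon))$, then some allocation $r'$ with at most $k$ nonzero entries satisfies $\mathrm{cost}(r')\le(1+\epsilon)\,\mathrm{cost}(r)$ and $F_{r'}\ge F_r-5\epsilon$ on $\mathcal K$.*

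*Proof of Theorem 5.* Let $r$ be optimal, and set
$$
\epsilon'=\frac\epsilon{20},\qquad\lambda=\frac{\epsilon'}{4(1+C^*/\Delta_{\min})},\qquad\eta=\frac1{1+\kappa},\qquad\beta=\log\frac1{\lambda\eta p_{\min}}=\log\frac{4\chi}{\epsilon'} .
$$
Lemma 10, with accuracy $\epsilon'$, gives an $r'$ with the claimed number of nonzero entries. We show that it is nearly feasible.

Let $q\in\mathcal Q$, and choose $j$ with $(L_j-L_1)^\top q<0$. Then $\Gamma_j>0$. Let $q^j\in\mathcal S$ attain $\Gamma_j$, and put
$$
\bar q=(1-\lambda)q+\lambda\bigl(\eta p+(1-\eta)q^j\bigr).
$$
Since $\eta\Delta_j\le(1-\eta)\Gamma_j$, we have $\bar q\in\mathcal Q$, and hence $F_r(\bar q)\ge1$. Also $\bar q_m\ge e^{-\beta}$ on the support of $p$. The segment from $p$ to $\bar q$ therefore contains a point $q^\circ\in\mathcal K$ with $F_r(q^\circ)=1$. It follows that
$$
F_{r'}(\bar q)\ge F_{r'}(q^\circ)\ge1-5\epsilon' .
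$$
From $\bar q\ge(1-\lambda)q$ we get $D_i(\bar q)\le D_i(q)+2\lambda$. Since $\sum_ir_i'\le2C^*/\Delta_{\min}$, we conclude that $F_{r'}(q)\ge1-6\epsilon'$. Thus $r'/(1-6\epsilon')$ is feasible, and its cost is at most $\frac{1+\epsilon'}{1-6\epsilon'}C^*\le(1+\epsilon)C^*$. ∎

### B.1 An ellipsoid containing the level set

In the rest of this appendix, $i$ ranges over the support of $r$, and $B$ ranges over the blocks of those actions. Put $\mu_B=\sum_{i:B\in\pi_i}r_i$ and
$$
h_B(z)=\frac{z^2}{p(B)+|z|},\qquad h_B(0)=0 .
$$
This function is even and convex. For $z>0$, the ratio $h_B(z)/z^2$ is nonincreasing, and $h_B(z)\le zh_B'(z)\le2h_B(z)$.

As a function of $z=q(B)-p(B)$, the term $f_B$ vanishes at zero and has derivative $z/(p(B)+z)$. Integrating gives $f_B(q)\ge h_B(z)/2$.

**Lemma 11.** *There are numbers $t_B>0$ and a linear map $\Theta$ from $\mathbb R^M$ to a Euclidean space of dimension at most $M$ such that:*

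1. *$\sum_B\mu_Bh_B(t_B)\le M$;*
2. *$|x(B)|\le t_B\|\Theta x\|_2$ for all $x\in\mathbb R^M$;*
3. *$\|\Theta(q-p)\|_2\le4$ whenever $F_r(q)\le1$.*

*Proof.* Let $E$ be the span of the vectors $\mathbf 1_B$. Minimize
$$
\sum_B\mu_Bh_B(\|X\mathbf 1_B\|_2)-\log|\det X|
$$
over invertible maps $X:E\to E$. The first term grows at least linearly in $\|X\|$, so a minimizer exists. Put $t_B=\|X\mathbf 1_B\|_2$. Perturbing $X$ by left multiplication gives the stationarity condition
$$
\sum_B\mu_B\frac{h_B'(t_B)}{t_B}(X\mathbf 1_B)(X\mathbf 1_B)^\top=I_E.\tag{6}
$$
Taking traces proves claim 1.

Let $\Theta$ be the orthogonal projection onto $E$ followed by $X^{-\top}$. Then $x(B)=\langle X\mathbf 1_B,\Theta x\rangle$, which proves claim 2.

If $\|\Theta x\|_2=1$, then $|x(B)|\le t_B$, and so
$$
h_B(x(B))\ge x(B)^2\,\frac{h_B(t_B)}{t_B^2}\ge x(B)^2\,\frac{h_B'(t_B)}{2t_B}.
$$
By (6), $\sum_B\mu_Bh_B(x(B))\ge1/2$. By convexity, this sum is at least $\|\Theta x\|_2/2$ whenever $\|\Theta x\|_2\ge1$. At $x=q-p$ the sum is at most $2F_r(q)$, which proves claim 3. ∎

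### B.2 Sampling the actions

*Proof of Lemma 10.* All implied constants are absolute. Write $\tau_B=h_B(t_B)$, and call $B$ *depleted* at $q$ if $q(B)<p(B)/2$.

For $q\in\mathcal K$, Lemma 11 gives $|q(B)-p(B)|\le4t_B$. Since $h_B(p(B)/2)=p(B)/6$ and $h_B(4t_B)\le16\tau_B$,
$$
p(B)\le96\,\tau_B\quad\text{if $B$ is depleted at some }q\in\mathcal K.\tag{7}
$$
For $z\ge-p(B)/2$ with $|z|\le4t_B$, the derivative of $f_B$ satisfies
$$
\Bigl|\frac z{p(B)+z}\Bigr|\le\frac{3|z|}{p(B)+|z|}\le\frac{12\,\tau_B}{t_B}.\tag{8}
$$
In particular, $f_B(q)\le48\tau_B$ if $q\in\mathcal K$ and $B$ is not depleted at $q$.

**First step (sampling).** Put
$$
s_i=\sum_{B\in\pi_i}\tau_B+\frac{\Delta_i}{\mathrm{cost}(r)},\qquad\bar s=\sum_ir_is_i\le M+1 .
$$
Draw $k$ actions independently, choosing $i$ with probability $r_is_i/\bar s$. Each draw of $i$ adds $\bar s/(ks_i)$ to $r_i'$. Then $\mathbb E[r']=r$, and $\sum_ir_i's_i=\bar s$ always. By Chebyshev's inequality, the cost bound fails with probability at most $\bar s/(k\epsilon^2)\le1/4$.

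Let $0\le a_i\le Js_i$ be fixed numbers, and put $\bar a=\sum_ir_ia_i$. The sum $\sum_ir_i'a_i$ is an average of $k$ i.i.d. variables in $[0,J\bar s]$ with mean $\bar a$. By the multiplicative Chernoff bound, it is at least $\bar a-\sqrt{2J\bar s\bar au/k}$ with probability at least $1-e^{-u}$. On that event,
$$
\sum_ir_i'a_i\ge(1-\epsilon)\sum_ir_ia_i-\frac{J\bar su}{k\epsilon}.\tag{9}
$$

**Second step (the singular part).** For $q\in\mathcal K$ define
$$
\ell_B(q)=\Bigl(\log\frac{\max_{m\in B}p_m}{eM\max_{m\in B}q_m}\Bigr)_+ ,
$$
with $\ell_B=0$ if $p(B)=0$. If $\ell_B(q)>0$, then $\log(p(B)/q(B))\ge\ell_B(q)+1$. In that case $B$ is depleted and $f_B(q)\ge p(B)\ell_B(q)$.

Let $Y_y=\{m:q_m<e^{-y}\}$ and $Y'_y=\{m:p_m<eMe^{-y}\}$. Since $q_m\ge e^{-\beta}$ on the support of $p$,
$$
\ell_B(q)=\int_0^\beta\mathbb 1[B\subseteq Y_y,\ B\not\subseteq Y'_y]\,dy .
$$
As $q\in\mathcal K$ and $y$ vary, at most $4^M$ pairs $(Y,Y')$ occur. For each of them, put
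$$
a_i=\sum_{B\in\pi_i}p(B)\,\mathbb 1[B\subseteq Y,\ B\not\subseteq Y'] .
$$
Every block counted here is depleted at the point $q$ that produced the pair. So $a_i\le96s_i$ by (7).

Apply (9) to all these pairs with $u=M\log4+2$, and integrate over $y$. The accumulated error is $O(M^2\beta/(k\epsilon))$, which is at most $\epsilon$ for large $C$. With probability at least $1-e^{-2}$, we obtain
$$
\sum_ir_i'\sum_{B\in\pi_i}p(B)\ell_B(q)\ \ge\ (1-\epsilon)\sum_ir_i\sum_{B\in\pi_i}p(B)\ell_B(q)-\epsilon\qquad\text{for all }q\in\mathcal K.\tag{10}
$$

**Third step (the remainder).** Let
$$
E_i(q)=\sum_{B\in\pi_i}\bigl(f_B(q)-p(B)\ell_B(q)\bigr).
$$
For a depleted block,
$$
f_B(q)\le p(B)\log\frac{p(B)}{q(B)}\le p(B)\bigl(\ell_B(q)+\log(eM^2)\bigr).
$$
With (7) and (8), this shows that $0\le E_i\le O(\log M)\,s_i$ on $\mathcal K$.

For $\gamma\in(0,1)$, divide $\mathcal K$ into $(O(\beta/\gamma^2))^M$ pieces such that any two points $q,q'$ of one piece satisfy
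$$
\|\Theta(q-q')\|_2\le\gamma,\qquad\Bigl|\log\frac{q_m+e^{-\beta}}{q'_m+e^{-\beta}}\Bigr|\le\gamma\quad\text{for all }m .
$$
This is possible because $\Theta(q-p)$ lies in a ball of radius 4, and each $\log(q_m+e^{-\beta})$ lies in an interval of length $\beta+1$. We compare the terms of $E_i$ at two such points.

- If $B$ is depleted at neither point, then $\ell_B$ vanishes at both. By (8), $f_B$ changes by at most $12\gamma\tau_B$.
- Otherwise $p(B)>0$, so both $\max_{m\in B}q_m$ and $\max_{m\in B}q'_m$ are at least $e^{-\beta}$. We also have $|q_m-q_m'|\le2\gamma(\min\{q_m,q_m'\}+e^{-\beta})$. Hence $\ell_B$ changes by $O(\gamma)$, and $|q(B)-q'(B)|=O(M\gamma)\min\{q(B),q'(B)\}$. This minimum is below $p(B)$. So the term changes by $O(M\gamma)p(B)$, which is $O(M\gamma)\tau_B$ by (7).

Thus $E_i$ varies by $O(M\gamma)s_i$ on each piece. Take $\gamma$ to be a small constant times $\epsilon/M^2$. Then both $\sum_ir_iE_i$ and $\sum_ir_i'E_i$ vary by at most $\epsilon$ on each piece.

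Apply (9) at one point of each piece, with $J=O(\log M)$ and with $u$ equal to 2 plus the logarithm of the number of pieces. The error in (9) is
$$
O\Bigl(\frac{M^2\log M\,\log(M\beta/\epsilon)}{k\epsilon}\Bigr).
$$
It is at most $\epsilon$ for large $C$, because $\log M\log(M\beta/\epsilon)=O(\beta+\log^2(M/\epsilon))$. With probability at least $1-e^{-2}$, we obtain
$$
\sum_ir_i'E_i(q)\ge(1-\epsilon)\sum_ir_iE_i(q)-3\epsilon\qquad\text{for all }q\in\mathcal K.\tag{11}
$$

**Last step.** Since $1/4+2e^{-2}<1$, some $r'$ satisfies the cost bound, (10) and (11). Adding (10) and (11) gives $F_{r'}\ge(1-\epsilon)F_r-4\epsilon\ge F_r-5\epsilon$ on $\mathcal K$. ∎

## C Regret Analysis of Algorithm 1

In this appendix, constants may depend on the game, $p$, $k$ and $\epsilon$. Let $e^*$ be the supremum of $e_\alpha(p)$ over the plans for action 1.

**Lemma 12.** *In a regular instance with $C_k<\infty$, we have $1/C_k\le e^*<\infty$.*

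*Proof of Theorem 6.* Draw all dedicated samples in advance. Then $\hat p_s$, the leader and the chosen plan are defined for every $s$, whether or not step $s$ is reached. Let $\mathcal E_s$ be the event that $\max_i\|S_i(\hat p_s-p)\|_1\le s^{-1/8}$. By the choice of $\mathcal O$ and Hoeffding's inequality, there is a constant $K$ with
$$
\Pr[\mathcal E_s^c]\le K\exp(-s^{1/4}/K).\tag{12}
$$

**First step (consistency).** Here $p$ is arbitrary and may have several optimal actions. If $i$ is suboptimal, then $e^{Z_i}$ is a nonnegative supermartingale over the steps, starting at one. By Ville's inequality, $Z_i$ ever reaches $\log t+\sqrt{\log t}$ with probability at most $t^{-1}e^{-\sqrt{\log t}}$. This is summable in $t$.

By global observability, the leader is optimal on $\mathcal E_s$ for large $s$. By (12), the probability that some step $s\ge e^{\sqrt{\log t}}$ has a suboptimal leader is also summable in $t$.

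So line 1 plays suboptimal actions $O(1)$ times in expectation. Line 2 begins at most $e^{\sqrt{\log T}}+1$ steps, and step $s$ lasts at most $M+1+\log s$ rounds. The algorithm is therefore strongly consistent.

**Second step (the plan settles).** Now let the instance be regular with $C_k<\infty$. By Lemma 12, $\mathrm{grade}(e_\alpha(p))$ has a finite maximum over the plans for action 1. Let $\alpha^*$ be the first plan that attains it. Then
$$
e_{\alpha^*}(p)\ge\frac{e^*}{1+\epsilon}\ge\frac1{(1+\epsilon)C_k}.
$$
On $\mathcal E_s$, every available plan has $|e_\alpha(\hat p_s)-e_\alpha(p)|=O((1+\log s)^2s^{-1/8})$. For large $s$ this gives
$$
e_\alpha(p)-2s^{-1/10}\le e_\alpha(\hat p_s)-s^{-1/10}\le e_\alpha(p).
$$
No plan then receives more than its true grade. Since the grade is left-continuous, $\alpha^*$ eventually receives exactly its true grade. So for large $s$, on $\mathcal E_s$, the leader is 1 and the plan is $\alpha^*$.

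Let $s_0$ be the last step at which this fails, or zero if there is none. By (12), $\mathbb E[s_0^2]<\infty$.

**Last step (counting steps).** Let $z_1,z_2,\dots$ be the scores of successive runs of $\alpha^*$. They are bounded and i.i.d., with mean $\psi>0$. For $\delta\in(0,1)$, Hoeffding's inequality shows that
$$
V_\delta=\sup_{\nu\ge0}\Bigl((1-\delta)\psi\nu-\sum_{l\le\nu}z_l\Bigr)
$$
has finite mean.

Let $\sigma$ be the number of steps begun by round $T$. If $\sigma\ge s_0+2$, then step $\sigma$ began with leader 1 and with $Z_1<\log T+\sqrt{\log T}$. At that time $\alpha^*$ had been run at least $\sigma-1-s_0$ times, and the other plans had contributed at least $-s_0^2$ to $Z_1$. Hence, in all cases,
$$
(1-\delta)\psi\,(\sigma-1-s_0)\le\log T+\sqrt{\log T}+s_0^2+V_\delta .
$$
Since $\delta$ is arbitrary, $\mathbb E[\sigma]\le(1+o(1))\psi^{-1}\log T$.

The runs of $\alpha^*$ have expected regret at most
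$$
R_{\alpha^*}(p)\,\mathbb E[\sigma]\le\frac{(1+o(1))\log T}{e_{\alpha^*}(p)}\le(1+\epsilon)C_k\log T+o(\log T),
$$
and they use at most $k$ suboptimal actions. The dedicated samples use at most $M$ actions, each $O(\sqrt{\log T})$ times in expectation. All other plans together occupy at most $s_0^2$ rounds. With the first step, this proves the theorem. ∎

*Proof of Lemma 12.* Fix $q\in\mathcal Q$ with finite divergences. Suppose that a plan plays each action $a$ exactly $n_a$ times. Since $\mathbb E_q[e^z]\le1$ and $D_1(q)=0$, Jensen's inequality gives
$$
\mathbb E_p[z]\le\sum_an_aD_a(q)\le R_\alpha(p)\max_{a\ne1}\frac{D_a(q)}{\Delta_a}.
$$
Thus $e^*<\infty$.

For the lower bound, let $r$ attain $C_k$, and fix a rational $\delta\in(0,1)$. Play action 1 exactly $n_1=n^2$ times, and play each $a$ in the support of $r$ exactly $n_a=\lceil nr_a\rceil$ times. *Accept* if the empirical distribution $\hat\nu_a$ of each of these actions is within $\ell_1$ distance $n^{-1/3}$ of $S_ap$. Under $p$, the probability of acceptance tends to one.

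We claim that, for large $n$, all accepted empirical distributions and all $q\notin\mathcal C_1$ satisfy
$$
\sum_an_aD(\hat\nu_a\Vert S_aq)\ge(1-\delta/2)\,n .
$$
Otherwise, take a limit point $q$ of violating distributions as $n\to\infty$. Lower semicontinuity of the divergence gives $S_1q=S_1p$ and $F_r(q)\le1-\delta/2$. This contradicts (1).

By the method of types [20, Section 11.1], action $a$ has at most $(n_a+1)^A$ possible empirical distributions. Under $q$, each has probability at most $\exp(-n_aD(\hat\nu_a\Vert S_aq))$. So for large $n$, the probability of acceptance is at most $e^{-(1-\delta)n}$ under every $q\notin\mathcal C_1$.

Let the score be $(1-\delta)n-1$ on acceptance and $-1$ otherwise. Then $\mathbb E_q[e^z]\le2/e<1$ for all such $q$, so this is a plan. Its efficiency at $p$ tends to $(1-\delta)/C_k$ as $n\to\infty$. Letting $\delta\to0$ completes the proof. ∎
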